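# On Joint Sample Lower Bounds for Accurate Gradients in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can one data set supply accurate gradients to many steps of gradient descent more cheaply than a fresh batch for every step? One $\epsilon$-accurate gradient of a Lipschitz loss costs $\Theta(\epsilon^{-2})$ samples, and Livni asked what $T$ of them cost along the trajectory of gradient descent on a convex loss. We show that the dimension-free answer is $\Theta(T/\epsilon^2)$, which is $\Theta(\epsilon^{-4})$ under the standard tuning. The lower bound holds in polynomial dimension against every estimator, even one that sees each sampled loss in full. The previous bound was $\tilde\Omega(\epsilon^{-2.5})$ for a restricted class of estimators. Up to one logarithm, our bound persists for $\beta$-smooth losses with step size $\eta$ whenever $\eta\beta$ exceeds $2$ by a constant. It fails when $\eta\beta\le2$.

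## 1 Introduction

A convex Lipschitz risk on the unit ball can be minimized to accuracy $\epsilon$ from $O(\epsilon^{-2})$ samples in any dimension. It can also be minimized by $O(\epsilon^{-2})$ steps of gradient descent, if every step receives a gradient with error $O(\epsilon)$. The known sample-optimal methods do not combine these two facts. Stochastic gradient descent uses gradients with constant error, and full-batch gradients can be badly biased from the second step on [AKL21, Liv24a].

Supplying accurate gradients has two costs. A single gradient needs order $\epsilon^{-2}$ samples. In addition, each iterate depends on the data behind the earlier gradients, so those data may be misleading at the new point. Livni [Liv24a] asked how the costs combine: how many samples are needed, independently of dimension, to give $T=O(\epsilon^{-2})$ gradients of accuracy $\epsilon$ to gradient descent with step size $O(\epsilon)$?

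**Known upper bounds.** A fresh batch for every step uses $O(T\epsilon^{-2}\log T)$ samples. Methods based on differential privacy use $\tilde O(\sqrt{dT}\,\epsilon^{-2})$ samples in dimension $d$ [BNS+21]. One might hope for a dimension-free saving, because gradient descent is a simple public rule and such restrictions can make data reuse easier [ZH19].

**From adaptive queries to a fixed convex loss.** Livni proved a lower bound of $\Omega(\sqrt T\epsilon^{-2})$ against a malicious analyst. For gradient descent he obtained $\tilde\Omega(\epsilon^{-2.5})$ under two restrictions. The estimator may evaluate its sampled losses only at the iterates, and it must keep the empirical gradients accurate there. Without these restrictions, even $O(\epsilon^{-2})$ had not been excluded.

The obstacle is that the standard attacks [HU14, SU15] use an analyst who holds secret information about the population. Gradient descent holds none. An estimator that sees its losses in full can simulate every possible continuation before it answers. Related difficulties arise in the Bayesian and balanced models of adaptive data analysis [Eld16, NST23].

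**Joint lower bounds.** We prove that the two costs multiply, giving sample complexity
$$\Theta(T/\epsilon^2).$$
The starting point is the zeroth-order lower bound of Xia and Yuan [XY26]. They hide a fresh Haar direction at each stage and let signal and noise enter a sample through the same features, so that reusing the sample cannot separate them. Gates then force the stage costs to add. Their bound counts evaluations, and every sample in their instance carries information about every stage. To count samples, we put the gate inside each sample: a sample that helped to pass one stage contains no information about the stages that follow.

We also borrow from other work. Detecting used samples by correlation is the fingerprinting method [BUV18, ADH+24], and discarding them goes back to [HU14, SU15]. Storing information in the iterates of gradient descent appears in [AKL21, Liv24b]. Smooth convex interpolation [THG17, AM17] was used to construct nonconvergent trajectories in [GTD23].

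**Organization.** Section 2 states the model and results. Section 3 proves the basic lower bound, Section 4 treats smooth losses, and Section 5 proves the upper bounds. The appendices contain external tools and a rounding lemma.

## 2 Oracle Model and Main Results

We use the model of [Liv24a]. A *loss* is a function $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ that is convex and $1$-Lipschitz in its first argument, together with a fixed choice of subgradient $\nabla f(w,z)$. For a distribution $\mathcal D$ on $\mathcal Z$, write $\nabla F(w)=\mathbb E_{z\sim\mathcal D}\nabla f(w,z)$.

An *estimator* knows $f,T,\eta,\epsilon$ and receives $n$ independent samples from $\mathcal D$. It may use randomness and unlimited computation. Its answers $\hat g_1,\dots,\hat g_T$ drive the iteration
$$w_1=0,\qquad w_{t+1}=\Pi(w_t-\eta\hat g_t),$$
where $\Pi$ projects onto the unit ball. It *succeeds* if $\|\hat g_t-\nabla F(w_t)\|\le\epsilon$ for all $t\le T$. Let $n^*(f)$ be the least $n$ for which some estimator succeeds with probability at least $2/3$ for every $\mathcal D$.

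**Notation.** Norms are Euclidean, or Frobenius for matrices. The letters $c,C$ denote universal positive constants, and $C_\delta$ depends only on $\delta$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

**Theorem 2.1 (Joint bound).** *Let $T\ge4$, $0<\eta\le1$ and $0<\epsilon\le c$.*

*(a) Some loss in dimension $d\le CT^4/\epsilon^2$ has $n^*(f)\ge cT/\epsilon^2$.*

*(b) Every loss, in every dimension, has $n^*(f)\le CT/\epsilon^2$.*

Taking $T\asymp\epsilon^{-2}$ and $\eta\asymp\epsilon$ answers Livni's question with $\Theta(\epsilon^{-4})$. Accurate gradients therefore require the square of the sample size needed for learning.

**Smooth losses.** The next result shows that the hardness does not depend on kinks or on the choice of subgradient.

**Theorem 2.2 (Above the stability threshold).** *Fix $\delta\in(0,1]$. Suppose $0<\eta\le1$, $0<\epsilon\le1/3$ and $C_\delta\log(T/\epsilon)\le\min\{T,1/\epsilon\}$. There is a finite-dimensional loss for which every $f(\cdot,z)$ is $(2+\delta)/\eta$-smooth and*
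$$n^*(f)\ge\frac{T}{C_\delta\,\epsilon^2\log(T/\epsilon)}.$$

The constant $2$ cannot be lowered, by the following consequence of known stability bounds.

**Proposition 2.3 (At or below the threshold).** *If $\epsilon\le1/3$ and every $f(\cdot,z)$ is $2/\eta$-smooth, then $n^*(f)\le C(T/\epsilon+\epsilon^{-2})\log^2(T/\epsilon)$.*

### 2.1 Comparison of the bounds

The table takes $T\asymp\epsilon^{-2}$ and $\eta\asymp\epsilon$.

| Work | Analyst and loss | Estimator | Samples |
|---|---|---|---|
| [Liv24a] | Malicious, convex | Unrestricted | $\Omega(\epsilon^{-3})$ |
| [Liv24a] | Gradient descent, convex | Restricted | $\tilde\Omega(\epsilon^{-2.5})$ |
| **Theorem 2.1** | Gradient descent, convex | Unrestricted | $\Theta(\epsilon^{-4})$ |
| **Theorem 2.2** | Gradient descent, $\eta\beta=2+\delta$ | Unrestricted | $\tilde\Omega(\epsilon^{-4})$ |
| Proposition 2.3 | Gradient descent, $\eta\beta\le2$ | Empirical mean | $\tilde O(\epsilon^{-3})$ |

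### 2.2 Proof overview

An estimator has three ways to save samples.

1. It can inspect a sampled loss everywhere and try to cancel the noise. Our losses depend on a hidden direction $\theta$ and its noise $\xi$ only through $\theta+\sigma\xi$, with $\sigma\asymp1/\epsilon$.
2. It can use the same samples at every stage. We show that passing a stage locks order $\sigma^2$ of its samples out of all later stages on that path.
3. It can use its error allowance to steer the iterates. A quadratic term contracts these errors, while a maximum of linear functions forces the next stage.

Together these give
$$n\ \gtrsim\ \underbrace{\text{stages}}_{\Theta(T)}\times\underbrace{\text{samples lost per stage}}_{\Theta(\epsilon^{-2})}.$$

## 3 Construction and Proof of the Joint Bound

### 3.1 Information bounds under unrestricted reuse

**Key idea.** Since signal and noise are revealed only together, one combination of them is orthogonal to everything the estimator sees. Any guess correlated with the signal must therefore be correlated with the noise of many samples.

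Fix an integer $K\ge1$ and a real $\sigma\ge1$. Put $\tau=1/(10K)$. For parameters $0<\kappa\le\tau/3$ and $0<\zeta\le1/100$, set
$$N=\lceil4K\sigma^2/(\kappa\zeta)^2\rceil,\qquad m=N+1.$$
Let $\mathcal A$ be the set of points of norm at most $2$ in the grid $(10\sqrt m)^{-1}\mathbb Z^m$. It contains a point within $1/10$ of every unit vector, and a volume estimate gives $|\mathcal A|\le e^{Cm}$. Let $\mathcal R=\kappa\mathbb Z\cap[-3,3]$.

A *node* of depth $k\le K$ is a sequence $u=((a_1,r_1),\dots,(a_k,r_k))$ of guesses $a_i\in\mathcal A$ and reports $r_i\in\mathcal R$. Write $u_i$ for its prefix of length $i$. For every node $u$ of depth less than $K$, draw an independent Haar orthonormal frame $(\theta_u,\xi_{u,1},\dots,\xi_{u,N})$ in $\mathbb R^m$. Define
$$y_{u,0}=\theta_u,\qquad y_{u,z}=\theta_u+\sigma\xi_{u,z}\quad(1\le z\le N),$$
$$\Delta_z(u)=\max_{i\le k}\big|\langle a_i,y_{u_{i-1},z}\rangle-r_i\big|\quad(0\le z\le N),$$
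with $\Delta_z=0$ at the root.

An index $z\ge1$ is *alive* at $u$ if $\Delta_z(u)\le\tau$. Its *record* lists $y_{u,z}$ at exactly those nodes of depth less than $K$ where it is alive. The record determines whether $\Delta_z(u)\le t$ for every node $u$ and every $t\le\tau$.

A *leaf*, meaning a node of depth $K$, is *valid* if $\Delta_0(u)\le\tau$ and $|r_i|\ge1/2$ for all $i$.

Our data space $\mathcal Z$ is the set of all possible records. The hard distribution $\mathcal D$ is uniform on the $N$ records generated by the frames.

**Lemma 3.1 (Sequential sample cost).** *If $n\le K\sigma^2/100$, any procedure given $n$ independent samples from $\mathcal D$ outputs a valid leaf with probability at most $10^{-4}$. The probability includes the random frames.*

*Proof.* Condition on the procedure's coins and on the sampled indices, and give it those indices. Let $S(u)$ be the set of sampled indices alive at $u$.

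Reveal the records one depth at a time. The sets $S(u)$ at a given depth are determined by earlier revelations, which are independent of the frames at that depth. Later revelations depend on those frames only through the vectors already revealed. Hence, given all the sampled records, the frame at $u$ has the Haar law conditioned on $(y_{u,z})_{z\in S(u)}$.

Consider
$$\nu_u=\theta_u-\sigma^{-1}\sum_{z\in S(u)}\xi_{u,z}.$$
For every $z\in S(u)$ we have $\langle\nu_u,y_{u,z}\rangle=1-1=0$. The conditional law of the frame is invariant under orthogonal maps that fix the revealed vectors. Thus $\nu_u$ is uniform on a sphere in their orthogonal complement, and $\|\nu_u\|^2\le1+n/\sigma^2$.

The output leaf is fixed by the records. Chebyshev's inequality and a union bound along its path give
$$\mathbb P\Big(\max_{i\le K}|\langle a_i,\nu_{u_{i-1}}\rangle|>\tfrac16\Big)\le\frac{144K(1+K/100)}{m-n}\le10^{-4},\tag{1}$$
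where we used $m\ge3.6\cdot10^7K^3\sigma^2$.

Suppose the leaf is valid. The sets $B_i=S(u_{i-1})\setminus S(u_i)$ are disjoint, so some $i$ has $|B_i|\le n/K\le\sigma^2/100$. Fix this $i$ and drop the subscript $u_{i-1}$. Validity gives $|\langle a_i,\theta\rangle|\ge1/2-\tau$.

For $z\in S(u_i)$, both $\langle a_i,y_z\rangle$ and $\langle a_i,\theta\rangle$ are within $\tau$ of $r_i$. Hence $\sigma|\langle a_i,\xi_z\rangle|\le2\tau$. Orthonormality bounds the contribution of $B_i$, so
$$|\langle a_i,\nu\rangle|\ge\frac12-\tau-\frac{2\tau n}{\sigma^2}-\frac{2\sqrt{|B_i|}}{\sigma}\ge0.4-0.002-0.2>\frac16.$$
Every valid output therefore lies in the event bounded in (1). ∎

### 3.2 Population queries

**Key idea.** A guess can be correlated with only a small fraction of the population. The population can therefore extend any correctly reported path.

For a node $u$ of depth less than $K$ and a guess $a\in\mathcal A$, define the direction query and the report query by
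$$q_z(u)=\mathbf 1\{z\text{ alive at }u\}\,\frac{y_{u,z}}{2\sigma},\qquad q_z(u,a)=\mathbf 1\{z\text{ alive at }u\}\,\mathbf e_{r(z)}.$$
Here $r(z)$ is the point of $\mathcal R$ nearest to $\langle a,y_{u,z}\rangle$, with ties rounded down, and $(\mathbf e_r)$ is the standard basis of $\mathbb R^{\mathcal R}$. Both vectors have norm at most $1$ and are determined by the record of $z$. Write $q$ for their averages over the population.

**Lemma 3.2 (Population answers).** *We always have $\|2\sigma q(u)\|\le2$. If $\Delta_0(u)\le\tau-\kappa$, then for every $a\in\mathcal A$:*

*(i) $\|2\sigma q(u)-\theta_u\|\le2\zeta$;*

*(ii) some $r$ with $|r-\langle a,\theta_u\rangle|\le2\kappa$ has $q(u,a)_r\ge1/5$;*

*(iii) every $r$ with $|r-\langle a,\theta_u\rangle|>2\kappa$ has $q(u,a)_r\le\zeta$.*

*Moreover, at every node, $|\Delta_z(u)-\Delta_0(u)|\le\kappa$ for all but a fraction $\zeta$ of the indices.*

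*Proof.* By Bessel's inequality, for any one guess and frame, at most $4\sigma^2/\kappa^2$ indices have $\sigma|\langle a,\xi_z\rangle|>\kappa$. Apply this to the guesses on the path to $u$ and, when $u$ is not a leaf, to $a$ at $u$. There are at most $K$ guesses, so at most a fraction $\zeta^2\le\zeta$ of the indices is exceptional. This proves the last assertion.

The noise in $2\sigma q(u)$ has norm at most $\sigma/\sqrt N\le\zeta$, which proves the first assertion. If $\Delta_0(u)\le\tau-\kappa$, all nonexceptional indices are alive, which proves (i). Their reports lie within $3\kappa/2$ of $\langle a,\theta_u\rangle$ and so take at most four values. This proves (ii) and (iii). ∎

### 3.3 Convex realization

**Key idea.** Two registers take turns storing the current position in the tree. A third receives the population's answer and selects the next edge.

We first normalize the iteration. Given $3$-Lipschitz convex functions $\varphi_z$ and a point $p_1$, set
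$$f(w,z)=\frac\eta9\,\varphi_z\!\left(p_1+\frac{3w}{\eta}\right).\tag{2}$$
This is a loss, and it is $L/\eta$-smooth if $\varphi_z$ is $L$-smooth. In the coordinates $p_t=p_1+3w_t/\eta$, a successful run satisfies
$$p_{t+1}=p_t-\mathbb E_z\nabla\varphi_z(p_t)+e_t,\qquad\|e_t\|\le\epsilon':=3\epsilon.\tag{3}$$
This requires the right side to stay within distance $3$ of $p_1$, so that the projection is inactive. Both of our constructions satisfy that condition.

Form a tree whose vertices are the nodes $u$ and the pairs $(u,a)$. Edges out of $u$ are labelled by guesses $a\in\mathcal A$. Edges out of $(u,a)$ are labelled by the vectors $\mathbf e_r$, viewed in $\mathbb R^m$. Every label has norm at most $2$. Write $sa$ for the child of a vertex $s$ along label $a$.

The tree has $e^{O(Km)}$ vertices. By spherical concentration, there are unit vectors $v_s\in\mathbb R^{O(Km)}$ with $|\langle v_s,v_{s'}\rangle|\le1/10$ for $s\ne s'$. Fix them independently of the frames.

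Write $p=(x,x',b)$ with $b\in\mathbb R^m$. For every nonleaf vertex $s$ and every edge $(s,a)$, define the linear pieces
$$\ell^z_s(p)=\tfrac12\langle v_s,x\rangle-\langle v_s,x'\rangle-\tfrac1{10}\langle q_z(s),b\rangle,$$
$$\ell_{s,a}(p)=\tfrac12\langle v_s,x'\rangle-\langle v_{sa},x\rangle+\tfrac1{10}\langle a,b\rangle.$$
Let $Q(p)=\frac14\|x\|^2+\frac14\|x'\|^2+\frac12\|b\|^2$, and let $\tilde Q$ be its infimal convolution with the norm. Then $\tilde Q$ is convex, differentiable and $1$-Lipschitz, and $\nabla\tilde Q=\nabla Q$ wherever $\|\nabla Q\|\le1$. Put
$$\varphi_z=\tilde Q+\max\Big\{\max_s\ell_s^z,\ \max_{s,a}\ell_{s,a}\Big\}.$$
This function is convex and $3$-Lipschitz. Its subgradient uses the first maximal piece in a fixed order.

Say that $p$ is *at* $s$ if
$$\|x-v_s\|\le2\epsilon',\qquad\|x'\|\le2\epsilon',\qquad\|b\|\le\tfrac14.$$

**Lemma 3.3 (Two steps per edge).** *Let $\epsilon'\le1/100$. If $p_t$ is at a nonleaf vertex $s$, then under (3) the point $p_{t+2}$ is at a child $sa$ with*
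$$\langle a,q(s)\rangle\ge\max_{a'}\langle a',q(s)\rangle-440\epsilon',$$
*where the maximum is over labels of edges out of $s$.*

*Proof.* At $(v_s,0,0)$, the piece $\ell_s^z$ equals $1/2$ and all other pieces are at most $1/10$. Moving to $p_t$ changes each piece by at most $3\epsilon'+1/20\le0.08$. Thus $\ell_s^z$ is the unique maximal piece for every $z$. Before the error is added, the update gives
$$\big(\tfrac12(x-v_s),\ \tfrac12x'+v_s,\ \tfrac1{10}q(s)\big).$$
Consequently $p_{t+1}$ satisfies
$$\|x\|\le2\epsilon',\qquad\|x'-v_s\|\le2\epsilon',\qquad\|b-q(s)/10\|\le\epsilon'.$$

The same comparison at $(0,v_s,0)$ shows that only pieces $\ell_{s,a}$ can be maximal at $p_{t+1}$. These do not depend on $z$, so every sample selects the same label $a$. That label maximizes
$$-\langle v_{sa},x\rangle+\tfrac1{10}\langle a,b\rangle,$$
which is within $2.2\epsilon'$ of $\langle a,q(s)\rangle/100$ for every label. This gives the stated inequality.

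Before the error is added, the second update gives $\big(\frac12x+v_{sa},\ \frac12(x'-v_s),\ -\frac1{10}a\big)$. Hence $p_{t+2}$ is at $sa$. ∎

### 3.4 Sequential sample complexity

*Proof of Theorem 2.1(a).* Take
$$K=\lfloor T/4\rfloor,\qquad\sigma=10^{-4}/\epsilon',\qquad\kappa=\tau/3,\qquad\zeta=1/100.$$
For small $\epsilon$ we have $\sigma\ge1$. Start at $p_1=(v_{\rm root},0,0)$ and define $f$ by (2). Its dimension is $O(Km)=O(T^4/\epsilon^2)$. The loss is a fixed function of the point and the record. Only $\mathcal D$ depends on the frames.

Suppose a successful run is at a nonleaf node $u$ with $\Delta_0(u)\le2\kappa=\tau-\kappa$. By Lemmas 3.2(i) and 3.3, the next two steps choose a guess with
$$\langle a,\theta_u\rangle\ge0.9-8\zeta-880\sigma\epsilon'>0.7.$$
By Lemma 3.2(ii), the following two steps choose a report with $q(u,a)_r\ge1/5-440\epsilon'>\zeta$. Part (iii) then gives $|r-\langle a,\theta_u\rangle|\le2\kappa$. Thus $r\ge1/2$, and the new node again has $\Delta_0\le2\kappa$.

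After $4K$ steps the iterate is at a valid leaf, which can be read off as the code vector nearest to $x$. The iterate is computed from the estimator's answers alone. An estimator that succeeds with probability $2/3$ for every $\mathcal D$ therefore finds a valid leaf with probability $2/3$. Lemma 3.1 gives $n>K\sigma^2/100\ge cT/\epsilon^2$. ∎

## 4 Smooth Losses above the Stability Threshold

A smooth loss cannot make the discontinuous choice in Lemma 3.3. We instead keep a vector of weights on many nodes and update it by Lipschitz maps. Throughout this section, $L=2+\delta$.

### 4.1 Time-dependent steps from one convex function

**Key idea.** For every $L>2$, an $L$-smooth convex function can have an arbitrarily long, bounded, well-separated gradient trajectory. We use this trajectory as a clock.

By Lemma A.1, values $\varphi(p)$ and gradients $g(p)$ prescribed on a set extend to an $L$-smooth convex function if every pair of points satisfies
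$$\varphi(p)-\varphi(p')-\langle g(p'),p-p'\rangle-\frac{\|g(p)-g(p')\|^2}{2L}\ge0.\tag{4}$$

**Lemma 4.1 (Clock).** *There are $s=c\delta^2$ and points $o_1,\dots,o_{T+1}\in\mathbb R^{T+1}$, at mutual distances at most $\sqrt5$, with the following property. Let $\psi_1,\dots,\psi_T$ be convex and $L$-smooth, with $\psi_t(0)=0$ and $\nabla\psi_t(0)=0$. Then some convex, $L$-smooth, $3$-Lipschitz function $\varphi$ satisfies*
$$(o,y)-\nabla\varphi(o,y)=\big(o_{t+1},\ y-\nabla\psi_t(y)\big)$$
*whenever $t\le T$, $\|o-o_t\|\le s$ and $\|y\|\le s$.*

*Proof.* Put $\omega=\delta/2$ and $\rho=\sqrt{1-\delta^2/4}$. The sequence
$$R(k)=(-\rho)^{|k|}+\omega\mathbf 1\{k=0\}$$
is the covariance of an autoregressive process plus white noise. Choose vectors with $\langle o_i,o_j\rangle=R(i-j)$. Their squared distances lie between $\delta$ and $5$. Put $h_t=o_t-o_{t+1}$.

For $k=i-j\ne0$, define $A_k=R(0)-R(1)+R(k-1)-R(k)$. Expanding inner products gives
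$$-\langle h_j,o_i-o_j\rangle=A_k,\qquad\|h_i-h_j\|^2=2(A_k+A_{-k}).$$
If we prescribe value $0$ and gradient $h_t$ at $o_t$, the left side of (4) is therefore
$$\frac{\delta A_k+(A_k-A_{-k})}{L},\qquad\text{where }A_k-A_{-k}=R(k-1)-R(k+1).$$
For $|k|\ge2$, we have $A_k\ge\omega$ and $|A_k-A_{-k}|\le1-\rho^2$. For $|k|=1$, we have $A_k\ge1$ and $|A_k-A_{-k}|=\omega+1-\rho^2$. In both cases the left side of (4) is at least $\delta^2/12$.

On the set $S_t=\{\|o-o_t\|\le s,\ \|y\|\le s\}$, prescribe the values and gradients of
$$\varphi_t(o,y)=\langle h_t,o-o_t\rangle+\tfrac12\|o-o_t\|^2+\psi_t(y).$$
Within one $S_t$, condition (4) holds because $\varphi_t$ is convex and $L$-smooth. The points, values and gradients on $S_t$ differ from $(o_t,0)$, $0$ and $(h_t,0)$ by $O(s)$. For $s=c\delta^2$ with small $c$, the sets are thus disjoint, and the margin $\delta^2/12$ preserves (4) between them. All prescribed gradients have norm at most $3$. Lemma A.1 gives $\varphi$, and differentiating $\varphi_t$ gives the update. ∎

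Fix $\Lambda=60$.

**Lemma 4.2 (Simulation).** *Let $\Gamma_{k,z}:\mathbb R^M\to\mathbb R^M$, for $k$ in a finite range, be $\Lambda$-Lipschitz maps fixing $0$. Let $X_0$ be a unit vector, and let $\epsilon\le1/C_\delta$. There is an $L/\eta$-smooth loss, with $f(\cdot,z)$ depending on $z$ only through the maps $\Gamma_{k,z}$, with the following property. The iterates of a successful run determine vectors $X_k$, using at most $C_\delta$ steps for each, such that*
$$\|X_{k+1}-\mathbb E_z\Gamma_{k,z}(X_k)\|\le\epsilon_1:=C_\delta\epsilon$$
*for as long as $\|X_k\|\le4$.*

*Proof.* Use two registers $(X,Y)$. At the points $(X,0)$, prescribe the value $\|X\|^2/2$ and the gradient $(X,-\Gamma_{k,z}(X)/\Lambda)$. Condition (4) holds with smoothness $2$, so Lemma A.1 gives a convex $2$-smooth extension. Its gradient step is nonexpansive and sends
$$(X,0)\longmapsto(0,\Gamma_{k,z}(X)/\Lambda).$$

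Choose an even integer $J=O(1/\delta)$ with $\gamma=\Lambda^{1/J}\le1+\delta$. Follow this step by $J$ steps on the $L$-smooth function $\frac12\|X\|^2+\frac{1+\gamma}2\|Y\|^2$. Each sends $(X,Y)$ to $(0,-\gamma Y)$. Then exchange the roles of the registers for the next map.

Put $s'=s/(10\Lambda)$ and replace each of these functions $\psi$ by $s'^2\psi(\cdot/s')$. Apply Lemma 4.1 separately for each $z$, with the same clock. Define $f$ by (2), starting from $(o_1,s'X_0,0)$.

The population update is the average of the sample updates. The clock error is at most $\epsilon'\le s$ at every step. Each step adds an error of at most $\epsilon'/s'$ to the rescaled registers, so the idle register has at most this norm when a block begins. The error after one block is therefore at most $(J+2)\Lambda\epsilon'/s'$. All intermediate norms are at most $10\Lambda$, so the iterates remain where Lemma 4.1 applies. ∎

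### 4.2 Advancing a weighted set of nodes

**Key idea.** Rounding a direction to weights on $\mathcal A$ has Lipschitz constant polynomial in $m$. Repeated tensor squaring divides this operation into $O(\log m)$ maps that tolerate small constant errors.

**Lemma 4.3 (Rounding).** *There are $I=O(\log m)$ positively homogeneous, $\Lambda$-Lipschitz maps $G_i$ between Euclidean spaces, leading from $\mathbb R^m$ to $\mathbb R^{\mathcal A}$ and satisfying $\|G_i(b)\|\le\|b\|$, with the following property. Suppose*
$$\|\theta\|=1,\qquad b_0=\theta+e_0,\qquad b_i=G_i(b_{i-1})+e_i,\qquad\sum_{i=0}^I\|e_i\|\le10^{-3}.$$
*Then the restriction of $b_I$ to $\{a:|\langle a,\theta\rangle|\ge3/4\}$ has norm at least $0.9$.*

The proof is in Appendix B.

*Proof of Theorem 2.2.* Use the tree of Section 3.1 with $\kappa=\tau/(2K+1)$. Take $\zeta$ to be a small universal constant. Take $\sigma$ to be a power of two such that $\sigma\epsilon_1$ lies between two small universal constants.

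Call a node of depth $k$ *good* if all its reports have magnitude at least $1/2$ and $\Delta_0(u)\le2k\kappa$. At the start of round $k$, the state $X$ is indexed by nodes of depth $k$. We maintain
$$\|X\|\le2,\qquad\|X|_{\rm good}\|\ge1/10.\tag{5}$$
Initially $X$ is the unit vector at the root.

For $k<K$, a round consists of the maps below. Each is $\Lambda$-Lipschitz, fixes $0$, and depends on $z$ only through its record. We pad all vectors to a common dimension and let each map ignore unused coordinates. Lemma 4.2 adds an error of at most $\epsilon_1$ after each map.

1. **Filter.** Sample $z$ keeps coordinate $u$ if all its reports have magnitude at least $1/2$ and $\Delta_z(u)\le(2k+1)\kappa$. Otherwise it sets the coordinate to zero. Let $\mathcal U$ be the set of nodes satisfying the report condition and $\Delta_0(u)\le(2k+2)\kappa$. By Lemma 3.2, the population multiplies good coordinates by at least $1-\zeta$ and coordinates outside $\mathcal U$ by at most $\zeta$.

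2. **Normalize.** Apply $X\mapsto X/\max\{\|X\|,1/20\}$. By (5), the result is within $C(\zeta+\epsilon_1)$ of a unit vector $x$ supported on $\mathcal U$. Every node in $\mathcal U$ has $\Delta_0(u)\le\tau-\kappa$.

3. **Query directions.** Apply $X\mapsto(X_uq_z(u))_u$, followed by $\log_2(2\sigma)$ doublings. The first assertion of Lemma 3.2 and part (i) show that the result is within $C(\zeta+\sigma\epsilon_1)$ of $(x_u\theta_u)_u$.

4. **Round.** Apply the maps of Lemma 4.3 within each block $u$. Let $E_u$ be the sum of the norms of all errors in that block, including its initial deviation from $x_u\theta_u$. The triangle inequality gives
$$\Big(\sum_uE_u^2\Big)^{1/2}\le C\big(\zeta+(\sigma+I)\epsilon_1\big)\le10^{-4}.$$
The last inequality uses the choices of $\zeta,\sigma$ and the hypothesis $C_\delta\log(T/\epsilon)\le1/\epsilon$. Blocks with $E_u>10^{-3}|x_u|$ thus carry at most $1/100$ of $\|x\|^2$. By homogeneity, Lemma 4.3 applies to every other nonzero block, with $\theta=\pm\theta_u$. Hence the pairs $(u,a)$ with $u\in\mathcal U$ and $|\langle a,\theta_u\rangle|\ge3/4$ carry norm at least $0.89$. The total norm is at most $1+10^{-4}$.

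5. **Query reports.** Apply $X\mapsto(X_{u,a}q_z(u,a))_{u,a}$. By Lemma 3.2(ii), each pair retained in step 4 has a good child with coefficient at least $1/5$. The good nodes of depth $k+1$ therefore carry norm at least $0.89/5-\epsilon_1\ge1/10$. The total norm is at most $2$, so (5) is restored.

For $K\le T$, the dimension $m$ is polynomial in $T/\epsilon$. A round therefore takes at most $C_\delta\log(T/\epsilon)$ gradient steps, and we may take $K=\lfloor T/(C_\delta\log(T/\epsilon))\rfloor\ge1$.

After round $K$, output a random leaf $u$ with probability proportional to $X_u^2$. Good leaves are valid. By (5), this procedure finds a valid leaf with probability at least $\frac23\cdot\frac1{400}>10^{-4}$. Lemma 3.1 gives $n>K\sigma^2/100$, which is the claimed bound. ∎

## 5 Matching Upper Bound and the Stable Regime

### 5.1 Arbitrary convex losses

We remove the logarithm from sample splitting by checking each batch against one holdout set. The analysis is the description-length argument of [DFH+15].

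*Proof of Theorem 2.1(b).* Split the data into $2T$ batches of size $\lceil180/\epsilon^2\rceil$ and a holdout of size $n_0=\lceil CT/\epsilon^2\rceil$. At $w_t$, compute the mean gradient of the next unused batch. Accept it as $\hat g_t$ if it is within $2\epsilon/3$ of the holdout's mean gradient. Otherwise try the next batch. Give up if the batches run out.

Condition on all batches. Every tested point is determined by the preceding string of accept and reject decisions. There are fewer than $2^{2T}$ such strings, and the points they define do not depend on the holdout. By Theorem A.3, the holdout gradient is $\epsilon/3$-accurate at all these points, except with probability
$$2^{2T+1}e^{-n_0\epsilon^2/72}\le1/10.$$
On this event every accepted answer is $\epsilon$-accurate, and a batch is rejected only if its own error exceeds $\epsilon/3$.

Each batch is independent of the point at which it is used. By Chebyshev's inequality, its error exceeds $\epsilon/3$ with probability at most $1/20$. The expected number of such batches is at most $T/10$, so there are more than $T$ with probability at most $1/10$. The estimator succeeds with probability at least $4/5$. ∎

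### 5.2 Losses at or below the threshold

*Proof of Proposition 2.3.* Answer with the empirical gradient. A gradient step on a convex $2/\eta$-smooth function is nonexpansive. As in [HRS16], replacing one sample therefore moves $w_t$ by at most $2\eta T/n$. It changes $\nabla f(w_t,z)$ by at most $4T/n$ for every $z$.

Apply Theorem A.4 at each step with failure probability $1/(3T)$. With probability at least $2/3$, all errors are at most
$$C\left(\frac Tn\log n\,\log(3T)+\sqrt{\frac{\log(3T)}n}\right).$$
This is at most $\epsilon$ for the stated sample size. ∎

## 6 Open Problems

**Optimal dependence on dimension.** Theorem 2.1 uses $d=O(T^4/\epsilon^2)$, while the upper bound of [BNS+21] shows that the product rate requires $d=\tilde\Omega(T)$. What is the full tradeoff? The smooth construction uses dimension exponential in a polynomial of $T/\epsilon$, and we do not know whether polynomial dimension suffices there.

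**Complexity in the stable regime.** For $\eta\beta\le2$ and $T\asymp\epsilon^{-2}$, the bounds here leave a gap between $\epsilon^{-2}$ and $\tilde O(\epsilon^{-3})$. Can an estimator that inspects its losses globally improve on the empirical gradient?

**Other analysts.** Our trajectories stay within $O(\eta)$ of the origin and exploit the failure of constant-step descent to converge at that scale. Does a comparable lower bound hold for a method that chooses its steps by line search?

## Appendix A. External Tools

The first lemma is due to [THG17] for finite sets and [AM17] for general sets. We include a proof that also tracks the Lipschitz constant.

**Lemma A.1 (Smooth convex interpolation).** *Suppose values and gradients on a nonempty set $S\subset\mathbb R^M$ satisfy (4), and $\|g\|\le G\le\infty$ on $S$. Then they extend to a convex, $L$-smooth function whose gradient has norm at most $G$. Conversely, every convex $L$-smooth function on $\mathbb R^M$ satisfies (4).*

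*Proof.* The converse is the standard inequality for smooth convex functions. For the extension, define
$$H(v)=\sup_{p\in S}\Big\{\langle p,v\rangle-\varphi(p)+\frac{\|v-g(p)\|^2}{2L}\Big\}$$
for $\|v\|\le G$, and $H(v)=\infty$ otherwise. By (4), the supremum at $v=g(p')$ is attained at $p=p'$. Thus $H$ is proper, closed and $1/L$-strongly convex, and $p'\in\partial H(g(p'))$. Its conjugate is convex and $L$-smooth, with gradients in the domain of $H$. At $p'$ the conjugate has value $\varphi(p')$ and gradient $g(p')$. ∎

**Theorem A.2 (Kirszbraun).** *A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.*

**Theorem A.3 ([Pin94]).** *The mean of $n$ independent centered vectors of norm at most $2$ in a Hilbert space has norm greater than $t$ with probability at most $2e^{-nt^2/8}$.*

**Theorem A.4 ([BKZ20] for scalars, [FL24] for vectors).** *Let $h(S,z)$ be a vector of norm at most $1$ that changes by at most $\gamma$ when one entry of $S$ is replaced. For an i.i.d. sample $S=(z_1,\dots,z_n)$ with $n\ge2$, and for $\alpha\le1/3$, with probability at least $1-\alpha$,*
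$$\Big\|\frac1n\sum_ih(S,z_i)-\mathbb E_zh(S,z)\Big\|\le C\Big(\gamma\log n\log\frac1\alpha+\sqrt{\frac{\log(1/\alpha)}n}\Big).$$

## Appendix B. Proof of the Rounding Lemma

For unit vectors, write $\operatorname{dist}(v,v')=\min\{\|v-v'\|,\|v+v'\|\}$.

**Decoding one square.** For a square matrix $X$, let $\operatorname{dec}(X)$ be a unit eigenvector of its symmetric part with eigenvalue of largest magnitude. We regard it as defined up to sign.

Within distance $1/20$ of $v\otimes v$, where $\|v\|=1$, the top eigenvalue is separated from the others by at least $0.9$. A symmetric perturbation $E$ changes the top eigenvector $e$ at rate at most
$$\frac{\|(Ee)^\perp\|}{0.9}\le\frac{\|E\|}{0.9\sqrt2}\le0.8\|E\|,$$
where $\perp$ denotes the component orthogonal to $e$. Integrating along segments shows that $\operatorname{dec}$ is $0.8$-Lipschitz for $\operatorname{dist}$ on unit matrices within $1/20$ of $\pm v\otimes v$. Also $\operatorname{dec}(v\otimes v)=\pm v$.

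**Decoding many squares.** Choose $j=O(\log m)$ with $23m\cdot0.8^j\le1$. Call a sequence of unit vectors $v_0,\dots,v_j$, with $v_0\in\mathbb R^m$, *admissible* if
$$\|v_i-v_{i-1}\otimes v_{i-1}\|\le1/200\qquad(1\le i\le j).$$
Let $\operatorname{Dec}$ be the $j$-fold decoder. Since $1/25+1/200\le1/20$ and $0.8/20\le1/25$, backward induction gives two facts for unit vectors within $1/25$ of $v_j$. On this set $\operatorname{Dec}$ is $0.8^j$-Lipschitz, and its values lie within $1/25$ of $\pm v_0$.

**Rounding to the grid.** Put $\lambda=1/(10\sqrt m)$. For a unit vector $v\in\mathbb R^m$ and $a\in\mathcal A$, define
$$H_a(v)=\prod_{i=1}^m\cos\!\Big(\frac{\pi(v_i-a_i)}{2\lambda}\Big)\mathbf 1\{|v_i-a_i|\le\lambda\},$$
where subscripts here denote coordinates. This is a tensor product of unit vectors, each moving at speed $\pi/(2\lambda)$. Thus $H(v)$ is a unit vector supported within $1/10$ of $v$, and $H$ is $16m$-Lipschitz.

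The even map $\bar H(v)=(H(v)+H(-v))/\sqrt2$ also takes unit values, because the two supports are disjoint. It is $23m$-Lipschitz for $\operatorname{dist}$.

On the set of endpoints of admissible sequences, the map $P=\bar H\circ\operatorname{Dec}$ is $50$-Lipschitz. For pairs at distance at most $1/25$ this follows from the choice of $j$. For other pairs it follows because $P$ takes unit values. Extend $P$ by Theorem A.2 and project its values onto the unit ball.

**The maps.** Put $I=j+1$ and
$$G_i(b)=\frac{b\otimes b}{\|b\|}\quad(i\le j),\qquad G_I(b)=\|b\|\,P\Big(\frac b{\|b\|}\Big),$$
with value $0$ at $b=0$. The homogeneous extension of an $A$-Lipschitz map from the sphere to the unit ball is $(A+1)$-Lipschitz. Hence all these maps are $\Lambda$-Lipschitz, and none increases norms.

Under the hypothesis of Lemma 4.3, the norms $\|b_i\|$ for $i\le j$ lie in $[0.999,1.001]$. The normalized vectors $v_i=b_i/\|b_i\|$ therefore form an admissible sequence, with $\|v_0-\theta\|\le0.002$. It follows that $P(v_j)$ is a unit vector supported within $0.1+0.04+0.002<1/4$ of $\pm\theta$. Every point of this support satisfies $|\langle a,\theta\rangle|\ge3/4$. The restriction of $b_I$ to it has norm at least $0.999-0.001>0.9$. ∎
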